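\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}

\begin{center}
{\LARGE Accurate Shifts Can Shrink the Convergence Radius\\[0.2em]
of Phase-Invariant Nonlinear Inverse Iterations}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
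Henning and Huynh proved that the shifted $J$-method converges locally to quasi-isolated ground states of phase-invariant energies, with a convergence factor that tends to zero as the shift $\sigma$ approaches the eigenvalue $\lambda$. We show that their result cannot be made uniform in the shift. Under their assumptions and for $\sigma$ near $\lambda$, the convergence radius is at least of order $|\lambda-\sigma|$, and it stays bounded away from zero if the phase anisotropy $\kappa$ of the constrained Hessian is less than $2$. Both statements are sharp: for suitable spin--orbit coupled condensates, with $\kappa$ arbitrarily close to $2$, every shift $\sigma\neq\lambda$ near $\lambda$ produces a two-cycle at a distance of order $|\lambda-\sigma|$ from the ground state. For the standard Gross--Pitaevskii equation with a reflection-symmetric trap and sufficiently strong repulsion, shifts just below $\lambda$ produce two-cycles at a distance of order $|\lambda-\sigma|^{1/2}$, although real-valued iterations converge in a fixed neighbourhood. Finally, we construct a polynomial energy whose cycles are attracting. For this energy, freezing the Rayleigh shift after any prescribed number of steps fails on an open cone of initial values with vertex at the ground state.
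\end{abstract}

\section{Introduction}

Minimizers of a phase-invariant energy $E$ under a mass constraint solve a nonlinear eigenvalue problem $E'(u)=\lambda\I u$. The main examples are Gross--Pitaevskii models, including those for spin--orbit coupled condensates~\cite{BC15}. This paper concerns the $J$-method, an inverse iteration for such problems that can be accelerated by a spectral shift $\sigma$. We ask how accurate the initial value must be when the shift is accurate.

The method is due to Jarlebring, Kvaal and Michiels~\cite{JKM14} and was extended to Hilbert spaces by Altmann, Henning and Peterseim~\cite{AHP21}. For a simple eigenvalue, both papers obtain a local convergence factor of order $|\lambda-\sigma|$. In a real-valued experiment in~\cite{JKM14}, even the choice $\sigma=\lambda$ works and gives quadratic convergence. Phase invariance makes the eigenvalue multiple. Henning and Huynh~\cite{HH26} overcame this with the phase-fixing technique of~\cite{HY24} and obtained the same factor modulo phase. This sets the $J$-method apart from inverse iteration with frozen density, whose local rate can deteriorate as $\sigma\to\lambda$; see~\cite{H23}. However, the neighbourhood in~\cite{HH26} comes from Ostrowski's theorem, applied to each shift separately, and its size is not quantified.

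There is reason for caution, because Newton-type methods are delicate at singular or non-isolated solutions. Griewank and Osborne~\cite{GO83} described erratic behaviour of Newton's method at irregular singularities. Rebjock and Boumal~\cite{RB23} showed that trust-region methods with exact subproblem solves need not be captured by a manifold of minimizers. For nonlinear eigenvector problems, Newton methods avoid the singularity by removing the symmetry directions from the linear system~\cite{APS24,LWB26}. The $J$-method keeps the phase direction and relies on the shift instead. Oscillation between two states is a classical failure of self-consistent field iterations~\cite{CL00}. To our knowledge, it has not been established for the $J$-method near a ground state to which that method converges arbitrarily fast.

In this work we determine the worst-case order of the convergence radius $R(\sigma)$ as $\sigma\to\lambda$. Under the assumptions of~\cite{HH26} we prove $R(\sigma)\geq c|\lambda-\sigma|$, and $R(\sigma)\geq c$ if an explicit ratio $\kappa$ of Hessian values is less than $2$ (Theorem~\ref{thm:lower}). Our main results are three constructions that limit any further improvement.
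\begin{itemize}
\item For suitable parameters in the spin--orbit coupled model of~\cite{HH26}, the radius is exactly of order $|\lambda-\sigma|$, with $\kappa$ as close to $2$ as desired (Theorem~\ref{thm:SO}).
\item For the single-component Gross--Pitaevskii equation in any reflection-symmetric trap on a bounded domain, with an explicit lower bound on the repulsion, $R(\sigma)\leq C(\lambda-\sigma)^{1/2}$ as $\sigma\uparrow\lambda$ (Theorem~\ref{thm:GP}).
\item For a specially constructed energy, the method is trapped by an attracting cycle for an open set of initial values. This also happens if the shift is set to the Rayleigh quotient for a prescribed number of steps and then frozen (Theorem~\ref{thm:attr}).
\end{itemize}

The mechanism is a jump in the global phase. Where the Rayleigh quotient of the iterate is close to $\sigma$, a $J$-step can rotate the phase by an angle $\theta$ of order one. Modulo phase, the step is then a Newton step with a rotated Hessian, which may amplify the error. This effect does not appear in the derivative of the iteration at the ground state. We therefore use $\theta$ as the bifurcation parameter and recover $\sigma$ afterwards. Sections~\ref{sec:setting} and~\ref{sec:results} contain the setting and the results. Section~\ref{sec:step} analyses one step, Section~\ref{sec:proofs} gives the abstract arguments, and Section~\ref{sec:appl} treats the three models.

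\section{Mathematical setting}\label{sec:setting}

Let $\bH:=H^1_0(\D,\C^N)$, regarded as a real Hilbert space with the $H^1$-norm $\|\cdot\|$. We write
\[
(v,w)_\C:=\int_\D v\cdot\overline w\dx,\qquad (v,w):=\Re(v,w)_\C,\qquad \I v:=(v,\cdot),
\]
and $\Sp:=\{v\in\bH:(v,v)=1\}$. For $v\in\Sp$, let $W_v:=\{w\in\bH:(w,v)_\C=0\}$, and let $P_vw:=w-(w,v)_\C\,v$ be the projection onto this complex subspace. All derivatives are real Fr\'echet derivatives. We write $A\simeq B$ if $A/B$ is bounded above and below by positive constants.

\subsection{Minimization problem}

A \emph{ground state} is a minimizer of $E:\bH\to\R$ on $\Sp$. We work under the five assumptions of~\cite{HH26}. The first three concern the problem.
\begin{enumerate}[label=(A\arabic*)]
\item The domain $\D\subset\R^d$, $d\in\{2,3\}$, is bounded and Lipschitz.
\item $E$ is of class $C^3$ and weakly lower semicontinuous, and its restriction to $\Sp$ is bounded below and coercive.
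\item $E(\ee^{\ci\omega}v)=E(v)$ for all $v\in\bH$ and $\omega\in\R$.
\end{enumerate}
Differentiating (A3), first in $\omega$ and then in $v$, gives
\begin{equation}\label{eq:gauge}
\langle E'(v),\ci v\rangle=0,\qquad
\langle E''(v)[\ci v],\varphi\rangle=-\langle E'(v),\ci\varphi\rangle .
\end{equation}
For $v\in\Sp$, the Rayleigh quotient and the $J$-operator are
\begin{equation}\label{eq:J}
\ell(v):=\langle E'(v),v\rangle,\qquad
\J(v)z:=E''(v)z+(v,z)\big(E'(v)-E''(v)v\big),
\end{equation}
see~\cite[Section~3.2]{HH26}. We set $\J_\sigma(v):=\J(v)-\sigma\I$.

\subsection{Second order conditions and phase anisotropy}

Fix a ground state $u$. Then $E'(u)=\lambda\I u$ with $\lambda=\ell(u)$. Put
\[
W:=W_u,\qquad h(w,\varphi):=\langle E''(u)w,\varphi\rangle-\lambda(w,\varphi),\qquad
g(w):=\langle E''(u)u,w\rangle .
\]
The remaining assumptions are quasi-isolation and a G\r{a}rding inequality.
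\begin{enumerate}[label=(A\arabic*),start=4]
\item $h(w,w)>0$ for all $w\in W\setminus\{0\}$.
\item For some $c_0,C_0>0$, we have $\langle\J(u)w,w\rangle\geq c_0\|w\|^2-C_0(w,w)$ for all $w\in\bH$.
\end{enumerate}
They imply that $h$ is coercive on $W$. Indeed, $\J(u)=E''(u)$ on $W$, so there $h$ is a coercive form minus a multiple of the $L^2$-product. If $\|w_k\|=1$ and $h(w_k,w_k)\to0$, every weak limit of $(w_k)$ vanishes by (A4). Hence $w_k\to0$ in $L^2$, which contradicts (A5).

We write $\|w\|_h:=h(w,w)^{1/2}$ and define the \emph{phase anisotropy}
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{w\in W\setminus\{0\}}\frac{h(\ci w,\ci w)}{h(w,w)}\in[1,\infty).
\end{equation}
For a linear Hermitian eigenvalue problem, $\kappa=1$.

Errors are measured by $\dist(v):=\min_{\omega\in\R}\|\ee^{\ci\omega}v-u\|$. For $\eta\in W$, set
\[
v(\eta):=\frac{u+\eta}{\|u+\eta\|_{L^2}} .
\]
Every $z\in\bH$ with $(z,u)_\C\neq0$ is a complex multiple of exactly one $v(\eta)$, namely the one with $\eta=z/(z,u)_\C-u$. We call $\eta$ the \emph{coordinate} of $z$. Both maps are locally Lipschitz and the coordinate is phase invariant. Hence $\dist(v)\simeq\|\eta\|$ for $v\in\Sp$ with coordinate $\eta$, whenever either side is small. Since $E'(u)$ vanishes on $W$,
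\begin{equation}\label{eq:ell}
\ell(v(\eta))=\lambda+g(\eta)+O(\|\eta\|^2).
\end{equation}

A \emph{symmetry} is a complex-linear or antilinear involution $S$ of $\bH$ that fixes $u$ and preserves $E$, $\|\cdot\|$ and $(\cdot,\cdot)$. It satisfies $SW=W$ and $Sv(\eta)=v(S\eta)$. If $U$ is a symmetry or a phase rotation, then \eqref{eq:J} gives
\begin{equation}\label{eq:equiv}
\langle\J_\sigma(Uv)Uz,U\varphi\rangle=\langle\J_\sigma(v)z,\varphi\rangle .
\end{equation}

\section{The convergence radius of the shifted $J$-method}\label{sec:results}

\subsection{The iteration}

Up to an irrelevant sign, the $J$-method with shift $\sigma\in\R$ reads
\begin{equation}\label{eq:iter}
u^{n+1}=\frac{\J_\sigma(u^n)^{-1}\I u^n}{\|\J_\sigma(u^n)^{-1}\I u^n\|_{L^2}},\qquad u^0\in\Sp .
\end{equation}
Let $\mu_0$ be the eigenvalue of $\J(u)$ nearest to $\sigma$ other than $\lambda$. By~\cite[Theorem~3.4]{HH26}, if (A1)--(A5) hold and $0<|\lambda-\sigma|<|\mu_0-\sigma|$, then $\dist(u^n)\to0$ for all $u^0$ in some neighbourhood of $u$, with asymptotic factor at most $|\lambda-\sigma|/|\mu_0-\sigma|$.

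A singular linear system is harmless in inverse iteration, since one can continue with a kernel vector. We do not want to count it as a failure, and so we use the following convention.

\begin{definition}[Convergence radius]
A function $z\in\Sp$ is a \emph{$\sigma$-successor} of $v\in\Sp$ if $\J_\sigma(v)z\in\R\,\I v$. A \emph{$\sigma$-orbit} is a sequence $(u^n)$ in which each term is a $\sigma$-successor of the preceding one. It \emph{converges} if $\dist(u^n)\to0$. We set
\[
R(\sigma):=\sup\{r\in[0,1]:\text{every $\sigma$-orbit with $\dist(u^0)<r$ converges}\}.
\]
A \emph{two-cycle} is a $\sigma$-orbit that has minimal period two modulo phase and along which all operators $\J_\sigma(u^n)$ are invertible.
\end{definition}

If $\J_\sigma(v)$ is invertible, the successor is given by \eqref{eq:iter} up to sign. Successors always exist for $v$ near $u$ and $\sigma$ near $\lambda$ (Lemma~\ref{lem:step}). In all our counterexamples every operator that occurs is invertible, so they do not depend on the convention.

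\subsection{Main results}

We begin with what can be guaranteed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume \textup{(A1)--(A5)}. There are $c,C,\tau_0>0$ such that the following holds whenever $0<\tau:=|\lambda-\sigma|\leq\tau_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $R(\sigma)\geq c\,\tau$.
\item If $\kappa<2$, then $R(\sigma)\geq c$.
\item If $u$ is real-valued, then every real-valued $\sigma$-orbit with $\dist(u^0)\leq c$ converges.
\item Let $0<r\leq c\sqrt\tau$. Every closed ball of radius $Cr^3/\tau$ contained in $\{\eta\in W:\|\eta\|\leq r\}$ has a point $\eta$ such that all $\sigma$-orbits starting at $v(\eta)$ converge.
\end{enumerate}
\end{theorem}

Part (iv) says that at distances $r\ll\sqrt\tau$, the set of failing initial values contains no ball of radius comparable to $r$. The next three theorems show that the order $\tau$ in (i), the threshold $2$ in (ii) and the scale $\sqrt\tau$ in (iv) are optimal, and that (iii) fails for complex-valued orbits.

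The first concerns the spin--orbit coupled energy of~\cite{BC15,HH26}, with $N=2$ and a constant potential $V$:
\begin{equation}\label{eq:SO}
\begin{aligned}
E(v)=\frac12\int_\D\Big[&\tfrac12|\nabla v|^2+V|v|^2+\ci k_0(\bar v_1\partial_1v_1-\bar v_2\partial_1v_2)
+\tfrac\delta2(|v_1|^2-|v_2|^2)\\
&+\Omega\Re(v_1\bar v_2)+\tfrac{\beta_{11}}2|v_1|^4+\tfrac{\beta_{22}}2|v_2|^4+\beta_{12}|v_1|^2|v_2|^2\Big]\dx .
\end{aligned}
\end{equation}

\begin{theorem}[Sharpness for spin--orbit coupled condensates]\label{thm:SO}
Let $\D=(-1,1)^2$, let $k_0\in\R$ satisfy $2|k_0|/\pi\notin\{2,3,\dots\}$, and let $K\subset(2,\infty)$ be a nonempty open interval. There are $\delta,\Omega\in\R$ and $V,\beta_{11},\beta_{12},\beta_{22}>0$ with the following properties. The ground state of \eqref{eq:SO} is unique up to phase, \textup{(A1)--(A5)} hold, and $\kappa\in K$. For every $\sigma\neq\lambda$ sufficiently close to $\lambda$ there is a two-cycle with $\dist(u^n)\simeq|\lambda-\sigma|$. Consequently,
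\[
R(\sigma)\simeq|\lambda-\sigma|\qquad\text{as }\sigma\to\lambda .
\]
\end{theorem}

The parameters $\delta,\Omega,\beta_{jk}$ in our construction are small. The second theorem needs no small parameter. It concerns the standard energy with $N=1$,
\begin{equation}\label{eq:GP}
E(v)=\frac12\int_\D\Big[\tfrac12|\nabla v|^2+V|v|^2+\tfrac\beta2|v|^4\Big]\dx,\qquad 0\leq V\in L^\infty(\D),\quad\beta>0 .
\end{equation}

\begin{theorem}[The standard Gross--Pitaevskii equation]\label{thm:GP}
Assume \textup{(A1)}, and let $\D$ and $V$ be invariant under $x_1\mapsto-x_1$. Suppose that the positive ground state $u$ of \eqref{eq:GP} satisfies
\begin{equation}\label{eq:crit}
\beta\int_\D x_1^2\,u^4\dx\geq1 ,
\end{equation}
which is the case for all sufficiently large $\beta$. Then for every $\sigma<\lambda$ sufficiently close to $\lambda$ there is a two-cycle with $\dist(u^n)\simeq(\lambda-\sigma)^{1/2}$. In particular, $R(\sigma)\leq C(\lambda-\sigma)^{1/2}$ for these shifts.
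\end{theorem}

Neither theorem asserts that its cycles are stable. To obtain failure on open sets, take $\D=(-1,1)^2$, $N=2$, $\phi(x):=\cos(\frac\pi2x_1)\cos(\frac\pi2x_2)$ and
\begin{equation}\label{eq:EX}
E(v)=\frac12\int_\D\Big[|\nabla v|^2+|v_2|^4+3\big(\Re(\bar v_1v_2)\big)^2
+\Big(1+\tfrac{42}{25}(\phi^2-|v_1|^2)\Big)^2\big(\Im(\bar v_1v_2)\big)^2\Big]\dx .
\end{equation}

\begin{theorem}[Attracting cycles]\label{thm:attr}
The ground state of \eqref{eq:EX} is $u=(\phi,0)$, it is unique up to phase, and \textup{(A1)--(A5)} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is an open ball $B\subset W\setminus\{0\}$ with the following property. For every $\sigma<\lambda$ sufficiently close to $\lambda$ and every $\xi\in B$, the iteration \eqref{eq:iter} with $u^0=v(\sqrt{\lambda-\sigma}\,\xi)$ is well defined and tends, modulo phase, to a two-cycle.
\item Let $m\geq1$, and use the shift $\sigma_n:=\ell(u^{\min\{n,m-1\}})$ in the step $u^n\mapsto u^{n+1}$. There are an open ball $B_m\subset W\setminus\{0\}$ and a number $s_m>0$ such that this iteration is well defined and tends, modulo phase, to a two-cycle for all initial values
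\[
u^0=v(s\xi),\qquad \xi\in B_m,\quad 0<s<s_m .
\]
\end{enumerate}
In both cases the energies $E(u^n)$ and the pairs of densities $(|u^n_1|^2,|u^n_2|^2)$ converge, but not to those of the ground state.
\end{theorem}

Updating the shift for a few steps and then freezing it is the pattern of the adaptive runs in~\cite[Section~6.2]{HH26}. By (ii), assumptions (A1)--(A5) do not imply local convergence of this strategy when the updates are Rayleigh quotients, whatever the prescribed number $m$.

\section{Properties of a single $J$-step}\label{sec:step}

Throughout this section, (A1)--(A5) hold, $v=v(\eta)$, and both $\|\eta\|$ and $\tau=|\lambda-\sigma|$ are sufficiently small. The case $\tau=0$ is allowed. Constants do not depend on $\eta$, $\sigma$ or the angle $\theta$.

We first introduce the operators that describe a step to leading order. Define $B_\theta,M_\theta:W\to W$ by
\[
h(B_\theta w,\varphi)=h(\ee^{\ci\theta}w,\ee^{\ci\theta}\varphi)\quad\text{for all }w,\varphi\in W,
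\qquad M_\theta:=I-B_\theta^{-1}.
\]

\begin{lemma}[Rotated Hessians]\label{lem:M}
We have $\|M_\theta\|_h\leq\kappa-1$ and $\|M_\theta\|_h\leq C|\sin\theta|$.
\end{lemma}

\begin{proof}
For $w\neq0$, the quantity $\|\ee^{\ci\theta}w\|_h^2$ is a positive quadratic form in $(\cos\theta,\sin\theta)$. Its maximum and minimum are attained at angles that differ by $\pi/2$, so their ratio is at most $\kappa$. Hence the $h$-self-adjoint operator $B_\theta$ has spectrum in $[\kappa^{-1},\kappa]$, and $M_\theta$ has spectrum in $[1-\kappa,1-\kappa^{-1}]$. The second bound holds because $M_\theta$ is smooth and $\pi$-periodic in $\theta$, with $M_0=0$.
\end{proof}

The map $P_v:W\to W_v$ is a complex-linear isomorphism that differs from the identity by $O(\|\eta\|)$. The form
\[
h_{v,\sigma}(w,\varphi):=\langle E''(v)w,\varphi\rangle-\sigma(w,\varphi)
\]
differs from $h$ by $O(\|\eta\|+\tau)$, so it is uniformly coercive on $W_v$. We can therefore define $w_\theta\in W_v$ by
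\begin{equation}\label{eq:w}
h_{v,\sigma}(\ee^{\ci\theta}w_\theta,\ee^{\ci\theta}\varphi)=-\langle E'(v),\varphi\rangle\qquad\text{for all }\varphi\in W_v .
\end{equation}
We also set
\begin{equation}\label{eq:ab}
\begin{aligned}
a(\theta)&:=(\ell(v)-\sigma)\cos\theta+\langle E''(v)v,\ee^{\ci\theta}w_\theta\rangle,\\
b(\theta)&:=(\ell(v)-\sigma)\sin\theta-\langle E'(v),\ci\ee^{\ci\theta}w_\theta\rangle .
\end{aligned}
\end{equation}

\begin{lemma}[Structure of a step]\label{lem:step}
For all $\theta\in\R$,
\begin{equation}\label{eq:step}
\J_\sigma(v)\big[\ee^{\ci\theta}(v+w_\theta)\big]=\I\big[(a(\theta)+\ci b(\theta))v\big],
\qquad b(\theta)=b(0)\cos\theta+b(\tfrac\pi2)\sin\theta .
\end{equation}
The $\sigma$-successors of $v$ are exactly the normalizations of $\ee^{\ci\theta}(v+w_\theta)$ with $b(\theta)=0$. In particular, they exist. If $b(\theta)=0$, $a(\theta)\neq0$ and $b(0)\neq0$, then $\J_\sigma(v)$ is invertible.
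\end{lemma}

\begin{proof}
Write $z=\zeta v+y$ with $\zeta\in\C$ and $y\in W_v$. By \eqref{eq:gauge} and \eqref{eq:J},
\begin{equation}\label{eq:block}
\langle\J_\sigma(v)z,\varphi\rangle=\langle E'(v),\bar\zeta\varphi\rangle-\sigma(\zeta v,\varphi)+h_{v,\sigma}(y,\varphi)
\qquad\text{for all }\varphi\in\bH .
\end{equation}
For given $\zeta$, this functional vanishes on $W_v$ for exactly one $y=y(\zeta)$. The map $\zeta\mapsto y(\zeta)$ is real-linear, and $y(\ee^{\ci\theta})=\ee^{\ci\theta}w_\theta$ by \eqref{eq:w}. With these choices of $\zeta$ and $y$, testing \eqref{eq:block} with $v$ and $\ci v$ and using \eqref{eq:gauge} gives $a(\theta)$ and $b(\theta)$. This proves the first identity in \eqref{eq:step}. It also shows that $\ee^{\ci\theta}\mapsto a(\theta)+\ci b(\theta)$ extends to a real-linear map of $\C$, which gives the second.

A function $z\in\Sp$ is a successor if and only if $\J_\sigma(v)z$ vanishes on $W_v$ and on $\ci v$. Since $y(0)=0$, this requires $\zeta\neq0$, and the description of the successors follows.

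The real-linear map above is the Schur complement of the invertible $W_v$-block of $\J_\sigma(v)$. Under the last hypotheses its range contains a nonzero real number and a nonreal number. It is therefore invertible, and so is $\J_\sigma(v)$.
\end{proof}

Let $\eta^+=\eta^+(\eta,\theta,\sigma)$ denote the coordinate of $v+w_\theta$.

\begin{lemma}[Expansions]\label{lem:exp}
With $\varrho:=\|\eta\|+\tau$, we have
\begin{gather}
w_\theta=(M_\theta-I)\eta+O(\varrho\|\eta\|),\qquad \eta^+=M_\theta\eta+O(\varrho\|\eta\|),\label{eq:expw}\\
b(\theta)=(\ell(v)-\sigma)\sin\theta-h\big(\eta,\ci\ee^{\ci\theta}(M_\theta-I)\eta\big)+O(\varrho\|\eta\|^2).\label{eq:expb}
\end{gather}
In particular, $b(0)=h(\eta,\ci\eta)+O(\varrho\|\eta\|^2)$. If $E\in C^\infty$, then $w_\theta$, $\eta^+$, $a$ and $b$ are $C^\infty$ functions of $(\eta,\theta,\sigma)$.
\end{lemma}

\begin{proof}
Since $v-u=\eta+O(\|\eta\|^2)$, Taylor expansion gives
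\begin{equation}\label{eq:res}
\langle E'(v),\varphi\rangle=\langle E'(v)-\lambda\I v,\varphi\rangle=h(\eta,\varphi)+O(\|\eta\|^2\|\varphi\|)\qquad\text{for }\varphi\in W_v .
\end{equation}
Write $w_\theta=P_v\hat w$ with $\hat w\in W$, and test \eqref{eq:w} with $P_v\varphi$ for $\varphi\in W$. This gives an equation on the fixed space $W$ of the form
\[
(B_\theta+O(\varrho))\hat w=-\eta+O(\|\eta\|^2).
\]
The expansion of $w_\theta$ and the smoothness assertions follow. Next, $(w_\theta,u)_\C=(w_\theta,u-v)_\C=O(\|\eta\|^2)$. Hence $(v+w_\theta,u)_\C=1+O(\|\eta\|^2)$ and $\eta^+=\eta+w_\theta+O(\|\eta\|^2)$. Finally, \eqref{eq:expb} follows from \eqref{eq:ab}, \eqref{eq:res} and the expansion of $w_\theta$.
\end{proof}

For the examples we need $M_\theta$ explicitly. We use the following additional assumption.
\begin{enumerate}[label=(A\arabic*),start=6]
\item $E\in C^\infty$, there is an antilinear symmetry $\cC$, and the form $h(w,\varphi)-h(\ci w,\ci\varphi)$ is compact on $W$.
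\end{enumerate}
Each of the energies \eqref{eq:SO}, \eqref{eq:GP} and \eqref{eq:EX} is a Hermitian quadratic form plus the integral of a polynomial of Sobolev-subcritical degree. Smoothness and compactness therefore hold for all three.

\begin{lemma}[Mode decomposition]\label{lem:modes}
Assume also \textup{(A6)}. Then $W$ is the $h$-orthogonal sum of complex lines $\C\psi_j$ with $\cC\psi_j=\psi_j$ and
\[
\|(X+\ci Y)\psi_j\|_h^2=\nu_jX^2+Y^2,\qquad \nu_j>0,\quad\nu_j\to1 .
\]
We have $\kappa=\sup_j\max\{\nu_j,\nu_j^{-1}\}$ and $g(\ci\psi_j)=0$. Each line is invariant under $M_\theta$, which acts on $(X,Y)$ by
\begin{equation}\label{eq:Mblock}
\frac{1-\nu_j}{\nu_j}\,\sin\theta
\begin{pmatrix}\nu_j\sin\theta&\cos\theta\\ \nu_j\cos\theta&-\sin\theta\end{pmatrix}.
\end{equation}
The trace and the determinant of this matrix both equal $-\nu_j^{-1}(\nu_j-1)^2\sin^2\theta$.
\end{lemma}

\begin{proof}
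Let $W_\R:=\{w\in W:\cC w=w\}$. Then $W=W_\R\oplus\ci W_\R$, and $\cC=-I$ on the second summand. Since $\cC$ preserves $h$ and $g$, the summands are $h$-orthogonal and $g$ vanishes on the second. By the spectral theorem for compact operators, the problem
\begin{equation}\label{eq:pencil}
h(\psi,\varphi)=\nu\,h(\ci\psi,\ci\varphi)\qquad\text{for all }\varphi\in W_\R
\end{equation}
has eigenpairs $(\nu_j,\psi_j)$ with $\nu_j\to1$, where the $\psi_j$ form an orthonormal basis of $W_\R$ for $h(\ci\,\cdot,\ci\,\cdot)$. This gives the decomposition and the formula for $\kappa$.

The lines are invariant under phase rotations, and hence under $B_\theta$. Let $R_\theta$ be the plane rotation and $H:=\operatorname{diag}(\nu_j,1)$. On $\C\psi_j$ we have $M_\theta=I-R_{-\theta}H^{-1}R_\theta H$, which is \eqref{eq:Mblock}.
\end{proof}

We call the $\psi_j$ \emph{modes}. They are not assumed to be ordered.

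\section{Proof of the lower bounds and bifurcation of cycles}\label{sec:proofs}

\subsection{Guaranteed convergence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:equiv}, it suffices to follow the coordinates of an orbit. By Lemmas~\ref{lem:M}--\ref{lem:exp}, the coordinate $\eta^+$ of any successor of $v=v(\eta)$ satisfies
\begin{equation}\label{eq:basic}
\|\eta^+\|\leq C_1\big(\|\eta\|+\tau+|\sin\theta|\big)\|\eta\|,\qquad
|\sin\theta|\,|\ell(v)-\sigma|\leq C_1\|\eta\|^2 .
\end{equation}

(i) For sufficiently small $c_1$ and $\tau_0$, these estimates give
\begin{equation}\label{eq:half}
\|\eta\|^2\leq c_1\tau\ \text{ and }\ |\ell(v)-\sigma|\geq\tau/2
\qquad\Longrightarrow\qquad\|\eta^+\|\leq\|\eta\|/2 .
\end{equation}
By \eqref{eq:ell}, both hypotheses hold on a ball $\|\eta\|\leq c_2\tau$ with $c_2>0$. This ball is therefore invariant, and all orbits in it converge.

(ii) Lemmas~\ref{lem:M} and~\ref{lem:exp} give $\|\eta^+\|_h\leq\big(\kappa-1+O(\|\eta\|+\tau)\big)\|\eta\|_h$ for every $\theta$. If $\kappa<2$, the factor is uniformly less than $1$ on an $h$-ball that does not depend on $\sigma$.

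(iii) The number $\zeta=(z,v)_\C$ in the proof of Lemma~\ref{lem:step} is real if $v$ and $z$ are real-valued. Then $\sin\theta=0$, and \eqref{eq:basic} gives contraction on a fixed ball.

(iv) If $g=0$ on $W$, then \eqref{eq:ell} shows that \eqref{eq:half} applies on the whole ball $\|\eta\|\leq c\sqrt\tau$, and we are done. Otherwise, choose $f\in W$ with $\|f\|=1$ and $g(f)>0$. Near $0$, the derivative of $\eta\mapsto\ell(v(\eta))$ in direction $f$ is at least $g(f)/2$. A closed ball of radius $r'=Cr^3/\tau$ inside $\{\|\eta\|\leq r\}$ therefore contains a point with $|\ell(v)-\sigma|\geq r'g(f)/2$. At this point, \eqref{eq:basic} yields
\[
\|\eta^+\|\leq C_1\Big(c^2+r+\frac{2C_1}{C\,g(f)}\Big)\tau\leq c_2\tau
\]
if $c$ is small and $C$ is large. Every successor thus lies in the ball from (i).
\end{proof}

\subsection{Bifurcation in the phase angle}

We use the theorem of Crandall and Rabinowitz~\cite{CR71} in the following form.

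\begin{lemma}[Crandall--Rabinowitz]\label{lem:CR}
Let $G$ be a $C^\infty$ map from a neighbourhood of $(0,\theta_*)$ in $W\times\R$ to $W$, with $G(0,\theta)=0$. Suppose that $\partial_\eta G(0,\theta_*)$ has kernel $\R\eta_*$, where $\eta_*\neq0$, and that its range has codimension one and does not contain $\partial_\theta\partial_\eta G(0,\theta_*)\eta_*$. Then $G=0$ along a $C^\infty$ curve $\eta(s)=s\eta_*+O(s^2)$, $\theta(s)=\theta_*+O(s)$, defined for $s$ near $0$.
\end{lemma}

\begin{lemma}[Bifurcation of two-cycles]\label{lem:bif}
Assume \textup{(A1)--(A6)}, and let $S$ be a symmetry that leaves each line $\C\psi_j$ invariant. Let $D_j(\theta)$ be the determinant of $M_\theta-S$ on $\C\psi_j\cong\R^2$. Suppose that $\theta_*\in(0,\pi)$ is a simple zero of $D_1$ and that $D_j(\theta_*)\neq0$ for $j\neq1$. Let $\eta_*=(X+\ci Y)\psi_1$ lie in the kernel of $M_{\theta_*}-S$, and suppose that $XY\neq0$.

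Then there are smooth curves
\[
\eta(s)=s\eta_*+O(s^2),\qquad\theta(s)=\theta_*+O(s),\qquad\sigma(s)=\lambda+s\,g(\eta_*)+O(s^2)
\]
along which $b(\theta)=0$, $\eta^+=S\eta$ and
\begin{equation}\label{eq:abif}
a(\theta)=s\,g\big(\ee^{\ci\theta_*}(S-I)\eta_*\big)+O(s^2).
\end{equation}
For every small $s\neq0$ with $a(\theta(s))\neq0$, the function $v(\eta(s))$ starts a two-cycle for the shift $\sigma(s)$, and $\dist(u^n)\simeq|s|$ along this cycle.
\end{lemma}

\begin{proof}
At $\eta=0$ we have $b(\theta)=(\lambda-\sigma)\sin\theta$, and $\sin\theta_*\neq0$. By the implicit function theorem, the equation $b(\theta)=0$ has a smooth solution $\sigma=\Sigma(\eta,\theta)$ near $(0,\theta_*)$, with $\Sigma(0,\theta)=\lambda$. By \eqref{eq:expb} and \eqref{eq:ell},
\begin{equation}\label{eq:Sigma}
\Sigma(\eta,\theta)=\ell(v(\eta))+O(\|\eta\|^2)=\lambda+g(\eta)+O(\|\eta\|^2).
\end{equation}
Set $G(\eta,\theta):=\eta^+(\eta,\theta,\Sigma(\eta,\theta))-S\eta$. By \eqref{eq:expw}, $G(0,\theta)=0$ and $\partial_\eta G(0,\theta)=M_\theta-S$.

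The blocks \eqref{eq:Mblock} tend to zero as $j\to\infty$, and $S$ is an $h$-isometry. Hence $M_{\theta_*}-S$ is boundedly invertible on the sum of the lines with $j\neq1$. Let $A(\theta)$ be the block of $M_\theta-S$ on the first line. Jacobi's formula gives
\[
0\neq D_1'(\theta_*)=\operatorname{tr}\big(\operatorname{adj}A(\theta_*)\,A'(\theta_*)\big).
\]
Thus $A(\theta_*)$ has rank one. Its adjugate is the outer product of a right and a left kernel vector, so $A'(\theta_*)\eta_*$ is not in the range of $A(\theta_*)$. Lemma~\ref{lem:CR} now provides $\eta(s)$ and $\theta(s)$, and we put $\sigma(s):=\Sigma(\eta(s),\theta(s))$. Formula \eqref{eq:abif} follows from \eqref{eq:ab}, \eqref{eq:expw} and \eqref{eq:Sigma}.

We have $\nu_1\neq1$, since otherwise $M_\theta$ would vanish on the first line. By Lemma~\ref{lem:exp},
\[
b(0)=s^2(1-\nu_1)XY+O(s^3)\neq0\qquad\text{for small }s\neq0 .
\]
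If also $a(\theta(s))\neq0$, then Lemma~\ref{lem:step} shows that $\J_{\sigma(s)}(v)$ is invertible at $v=v(\eta(s))$, and that the successor is $Sv$ up to phase. By \eqref{eq:equiv}, $u^n$ equals $S^nv$ up to phase, and all operators along the orbit are invertible. The minimal period is two because $(S-I)\eta_*=-B_{\theta_*}^{-1}\eta_*\neq0$.
\end{proof}

\section{Application to Gross--Pitaevskii-type models}\label{sec:appl}

On $\D=(-1,1)^2$, the function $\phi$ is the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\pi^2/2$. It satisfies
\[
\int_\D\phi^2\dx=1,\qquad\int_\D\phi^4\dx=\frac9{16},\qquad\int_\D\phi^6\dx=\frac{25}{64}.
\]

\subsection{The spin--orbit coupled model}

We perturb a linear problem with a two-dimensional space of ground states. The gauge transformation and the two-wave ansatz are standard for this model; see~\cite{BC15,LPS12}.

\begin{proof}[Proof of Theorem~\ref{thm:SO}]
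\emph{Step 1: Parameters.} By the assumption on $k_0$,
\[
F:=\int_\D\phi^2\,\ee^{2\ci k_0x_1}\dx=\frac{\pi^2\sin(2k_0)}{2k_0(\pi^2-4k_0^2)}\neq0,
\]
where removable singularities are filled in. Choose $\mu>1$ and $\vartheta\in(0,\pi/2)$ such that $\nu_0:=1-\mu^{-1}\sin^2\vartheta$ satisfies $\nu_0^{-1}\in K$. In particular, $\nu_0<1/2$. For small $\eps>0$, set $V=k_0^2+1$ and
\[
\Omega=-\frac{2\eps\mu\sin\vartheta}F,\qquad\delta=-2\eps(\mu-1)\cos\vartheta,\qquad
\beta_{11}=\beta_{22}=\eps,\qquad\beta_{12}=\frac{41}9\eps .
\]
Then $2V\geq|\delta|+|\Omega|+2k_0^2$ and $\beta_{jk}\geq0$. Under these conditions, (A1)--(A3) and (A5) hold by~\cite[Section~6.1 and Lemma~6.1]{HH26}. The antilinear map $(\cC v)(x):=\overline{v(-x_1,x_2)}$ preserves $E$.

Subtracting a multiple of $(v,v)$ from $E$ merely translates $\lambda$ and $\sigma$. We may therefore write $E(v)=\frac12h_0(v,v)+\eps E_1(v)$, where $E_1$ does not depend on $\eps$ and
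\[
h_0(v,v):=\int_\D\Big[\tfrac12|\nabla(\ee^{-\ci k_0x_1}v_1)|^2+\tfrac12|\nabla(\ee^{\ci k_0x_1}v_2)|^2-\tfrac{\pi^2}4|v|^2\Big]\dx .
\]
This form is phase invariant and nonnegative. Its kernel is
\[
Z:=\{z_\alpha:=(\alpha_1\ee^{\ci k_0x_1}\phi,\ \alpha_2\ee^{-\ci k_0x_1}\phi):\alpha\in\C^2\},
\]
and it is coercive on the $L^2$-orthogonal complement $Z^\perp\subset\bH$. Note that $\cC z_\alpha=z_{\bar\alpha}$.

\smallskip
\emph{Step 2: The problem on $Z$.} For $|\alpha|=1$, define the unit vector $\mathbf n\in\R^3$ by $n_1+\ci n_2=2\bar\alpha_1\alpha_2$ and $n_3=|\alpha_1|^2-|\alpha_2|^2$. It determines $\alpha$ up to phase. With $\mathbf n_0:=(\sin\vartheta,0,\cos\vartheta)$, substitution gives
\begin{equation}\label{eq:bloch}
\begin{aligned}
2E_1(z_\alpha)&=\text{const}-\mu n_1\sin\vartheta-(\mu-1)n_3\cos\vartheta-\tfrac12n_3^2\\
&=\text{const}+\tfrac\mu2|\mathbf n-\mathbf n_0|^2-\tfrac12(n_3-\cos\vartheta)^2 .
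\end{aligned}
\end{equation}
Here the quartic part $E_4$ of $E_1$ contributes $2E_4(z_\alpha)=\text{const}-\frac12n_3^2$. Since $\mu>1$, the only minimizer is $\mathbf n=\mathbf n_0$. Put
\[
u_0:=z_{(\cos(\vartheta/2),\,\sin(\vartheta/2))},\qquad\psi_0:=z_{(-\sin(\vartheta/2),\,\cos(\vartheta/2))}.
\]
For the normalization of $u_0+(X+\ci Y)\psi_0$ we have, to first order,
\[
\mathbf n-\mathbf n_0=2(X\cos\vartheta,\,Y,\,-X\sin\vartheta).
\]
Let $h_1(w,\varphi):=\langle E_1''(u_0)w,\varphi\rangle-\langle E_1'(u_0),u_0\rangle(w,\varphi)$. On $\C\psi_0$ this is the constrained Hessian of $E_1|_Z$. It follows that
\begin{equation}\label{eq:h1}
h_1(w,w)=2\mu(\nu_0X^2+Y^2)\quad\text{for }w=(X+\ci Y)\psi_0,\qquad
2\langle E_4'(u_0),\psi_0\rangle=\sin2\vartheta .
\end{equation}

\smallskip
\emph{Step 3: The ground state.} The functional $E_1$ is bounded below on $\Sp$. Comparison with $u_0$ shows that any ground state $u_\eps$ satisfies $h_0(u_\eps,u_\eps)=O(\eps)$ and $E_1(u_\eps)\leq E_1(u_0)$. Its $Z^\perp$-component thus tends to zero in $\bH$. By Step~2, $u_\eps\to u_0$ in $\bH$ modulo phase.

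Use coordinates $\eta=\eta_Z+\eta_\perp\in\C\psi_0\oplus Z^\perp=W_{u_0}$ centred at $u_0$. The energy on $\Sp$ becomes
\[
\frac{h_0(\eta_\perp,\eta_\perp)}{2(1+\|\eta\|_{L^2}^2)}+\eps f(\eta_Z,\eta_\perp),
\]
where $f$ is smooth and $f(\cdot,0)$ has a nondegenerate minimum at $0$. By the implicit function theorem, stationarity in $\eta_\perp$ has a locally unique solution $\eta_\perp(\eta_Z,\eps)$. It is smooth and vanishes for $\eps=0$. The reduced energy, divided by $\eps$, is therefore $f(\eta_Z,0)$ plus $\eps$ times a smooth function. It has exactly one critical point in a fixed neighbourhood of $0$, and this point is of size $O(\eps)$.

Hence, for small $\eps$, the ground state is unique up to phase and can be taken as $u=u_0+O(\eps)$. Since $\cC u_0=u_0$, uniqueness of the critical point gives $\cC u=u$. Thus (A6) holds.

\smallskip
\emph{Step 4: The modes.} We have $h_0(u,\cdot)=O(\eps)$ and $h_0(u,u)=O(\eps^2)$. Hence $\lambda=\eps\langle E_1'(u_0),u_0\rangle+O(\eps^2)$ and $h=h_0+\eps h_1+O(\eps^2)$. For $\varphi\in W_{u_0}$, the difference $P_u\varphi-\varphi$ is a multiple of $u$ of size $O(\eps\|\varphi\|)$. Therefore also
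\[
h(P_u\,\cdot,P_u\,\cdot)=h_0+\eps h_1+O(\eps^2)\qquad\text{on }W_{u_0}.
\]
Define $\Gamma_\eps\varphi:=P_u(\eps^{-1/2}\varphi_Z+\varphi_\perp)$. This is a complex-linear isomorphism $W_{u_0}\to W$ that commutes with $\cC$, and
\[
h(\Gamma_\eps\varphi,\Gamma_\eps\varphi')=h_1(\varphi_Z,\varphi_Z')+h_0(\varphi_\perp,\varphi_\perp')+O(\sqrt\eps\,\|\varphi\|\|\varphi'\|).
\]
The limit form is coercive, so (A4) holds for small $\eps$.

For the limit form, problem \eqref{eq:pencil} has the simple eigenvalue $\nu_0$ with eigenvector $\psi_0$, by \eqref{eq:h1}. All its other eigenvalues equal $1$, because $h_0$ is phase invariant. The forms converge in norm. Hence, as $\eps\to0$, there is one simple eigenvalue $\nu_1\to\nu_0$, while $\sup_{j\neq1}|\nu_j-1|\to0$. The corresponding eigenvectors $\varphi_\eps\in W_{u_0}$ can be scaled so that $\varphi_\eps\to\psi_0$. Then $\psi:=\sqrt\eps\,\Gamma_\eps\varphi_\eps$ is a real multiple of $\psi_1$, and $\psi\to\psi_0$. By Euler's identity and \eqref{eq:h1},
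\[
g(\psi)=\langle E''(u)u-E'(u),\psi\rangle=2\eps\langle E_4'(u),\psi\rangle=\eps\big(\sin2\vartheta+o(1)\big).
\]
We now fix $\eps$ so small that $\nu_1<1/2$ is simple, $\kappa=\nu_1^{-1}\in K$ and $g(\psi_1)\neq0$.

\smallskip
\emph{Step 5: The cycles.} Apply Lemma~\ref{lem:bif} with $S=\cC$, which acts on every line as $\operatorname{diag}(1,-1)$. By \eqref{eq:Mblock},
\[
D_j(\theta)=2(1-\nu_j)\sin^2\theta-1 .
\]
Since $\nu_1<1/2$, the function $D_1$ has a simple zero $\theta_*\in(0,\pi/2)$, and no other $D_j$ vanishes there. The kernel is spanned by $\eta_*=(\cos\theta_*+\ci\nu_1\sin\theta_*)\psi_1$. Using $g(\ci\psi_1)=0$, we obtain
\[
\sigma(s)=\lambda+s\cos\theta_*\,g(\psi_1)+O(s^2),\qquad
a(\theta(s))=2s\nu_1\sin^2\theta_*\,g(\psi_1)+O(s^2).
\]
Both leading coefficients are nonzero. Thus $\sigma(s)$ covers a neighbourhood of $\lambda$, with $|s|\simeq|\lambda-\sigma|$, and every small $s\neq0$ gives a two-cycle. This proves $R(\sigma)\leq C|\lambda-\sigma|$. The matching lower bound is Theorem~\ref{thm:lower}(i).
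\end{proof}

\subsection{The single-component model}

Here the bifurcating mode is odd, and the terms of order $s$ in $\sigma(s)$ and \eqref{eq:abif} vanish. The main work is to determine the signs of the terms of order $s^2$.

\begin{proof}[Proof of Theorem~\ref{thm:GP}]
Put $L:=-\frac12\Delta+V$, $H_-:=L+\beta u^2-\lambda$ and $H_+:=H_-+2\beta u^2$. It is classical that the ground state can be chosen positive, and that $H_-\geq0$ with kernel spanned by $u$; see, e.g.,~\cite{CCM10}. For $w\in W$,
\[
h(w,w)=\langle H_+\Re w,\Re w\rangle+\langle H_-\Im w,\Im w\rangle ,
\]
so (A4) holds. From \eqref{eq:J},
\begin{equation}\label{eq:JGP}
\J(v)z=Lz+2\beta|v|^2z+\beta v^2\bar z-2\beta(v,z)|v|^2v .
\end{equation}
This gives (A5), since $u^3\in L^2(\D)$. Assumptions (A2), (A3) and (A6) are clear, with $\cC v=\bar v$. Let $S$ be the reflection $x_1\mapsto-x_1$. It fixes $u$ by uniqueness, so it is a symmetry, and each mode can be chosen even or odd. Since $H_+\geq H_-$, all $\nu_j\geq1$.

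\smallskip
\emph{Step 1: The leading odd mode.} Let $\nu=\nu_1$ be the largest eigenvalue belonging to an odd mode. Odd functions are orthogonal to $u$, so
\[
\nu-1=\max_{\psi\neq0\text{ real and odd}}\frac{2\beta\int_\D u^2\psi^2\dx}{\langle H_-\psi,\psi\rangle}.
\]
Testing $H_-u=0$ with $x_1^2u$ gives $\langle H_-(x_1u),x_1u\rangle=\frac12$. Hence \eqref{eq:crit} implies $\nu\geq5$.

The half-domain $\D\cap\{x_1>0\}$ is connected, since paths in $\D$ can be folded by the reflection and then moved slightly off the plane $x_1=0$. On the half-domain, the maximizers are the lowest Dirichlet eigenfunctions of the nonnegative Schr\"odinger operator $H_--2\beta u^2/(\nu-1)$. They are therefore unique up to a factor.

We also check \eqref{eq:crit} for large $\beta$. Comparison with a fixed test function gives $\int_\D u^4\dx\leq C$ for all $\beta\geq1$. By the Cauchy--Schwarz inequality, there is an $r>0$, independent of $\beta$, such that the slab $|x_1|<r$ carries at most half of the mass of $u$. Applying the same inequality outside the slab gives $\int_\D x_1^2u^4\dx\geq r^2/(4|\D|)$.

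\smallskip
\emph{Step 2: Bifurcation.} For even modes, $D_j\neq0$ because $M_\theta-I$ is invertible. For odd modes, Lemma~\ref{lem:modes} gives
\[
D_j(\theta)=1-2\nu_j^{-1}(\nu_j-1)^2\sin^2\theta .
\]
Define $\theta_*\in(0,\pi/2)$ by $\sin^2\theta_*=\nu/(2(\nu-1)^2)$. It is a simple zero of $D_1$. It is not a zero of any other $D_j$, because $\nu\mapsto(\nu-1)^2/\nu$ is strictly increasing on $[1,\infty)$.

Let $\psi:=\psi_1/\|\psi_1\|_{L^2}$. By \eqref{eq:Mblock}, the kernel is spanned by $\eta_*=\zeta\psi$, where $\zeta=1+\ci Y$ and
\begin{equation}\label{eq:Y}
Y\cot\theta_*=\nu-2,\qquad Y^2=\frac{\nu(\nu-2)}{2\nu-1},\qquad
k:=|\zeta|^2\cos^2\theta_*=\frac{(\nu-2)(\nu+1)}{2(\nu-1)} .
\end{equation}
Lemma~\ref{lem:bif} applies. Since $g$ vanishes on odd functions,
\[
\sigma(s)=\lambda-\sigma_2s^2+O(s^3),\qquad a(\theta(s))=a_2s^2+O(s^3).
\]
It remains to prove that $a_2>0$ and $\sigma_2>0$. Then every small $s\neq0$ gives a two-cycle, and $\sigma(s)$ covers an interval immediately below $\lambda$, with $|s|\simeq(\lambda-\sigma)^{1/2}$.

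\smallskip
\emph{Step 3: The equation of order $s^2$.} Split $v=v(\eta(s))=p+q$ into its even and odd parts. Then
\[
q=s\zeta\psi+O(s^2),\qquad p=u+s^2p_2+O(s^3),\qquad(u,p_2)=-\tfrac12|\zeta|^2,
\]
where the last identity comes from $\|v\|_{L^2}=1$. Put $\tilde v:=Sv=p-q$ and $\rho:=(\tilde v,v)_\C=1-2\|q\|_{L^2}^2$. Since $\eta^+=S\eta$ and $(v+w_\theta,v)_\C=1$, we have $v+w_\theta=\tilde v/\rho$. We insert this into \eqref{eq:step}, use \eqref{eq:JGP}, and multiply by $\rho\ee^{-\ci\theta}$. This gives
\[
(L-\sigma)\tilde v+2\beta|v|^2\tilde v+\beta\ee^{-2\ci\theta}v^2\overline{\tilde v}
-\beta\rho(1+\ee^{-2\ci\theta})|v|^2v=\rho\,a(\theta)\,\ee^{-\ci\theta}v .
\]
The even parts of $|v|^2\tilde v$, $v^2\overline{\tilde v}$ and $|v|^2v$ are, respectively,
\[
|p|^2p-q^2\bar p,\qquad|p|^2p+q^2\bar p-2|q|^2p,\qquad|p|^2p+q^2\bar p+2|q|^2p .
\]
The coefficient of $s^2$ in the even part of the equation is therefore
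\begin{equation}\label{eq:second}
\begin{aligned}
H_+\Re p_2+\ci H_-\Im p_2+\sigma_2u
={}&\beta\big(3\zeta^2+(2+4\ee^{-2\ci\theta_*})|\zeta|^2\big)u\psi^2\\
&-2\beta(1+\ee^{-2\ci\theta_*})|\zeta|^2u^3+a_2\ee^{-\ci\theta_*}u .
\end{aligned}
\end{equation}

\smallskip
\emph{Step 4: The signs.} Test the imaginary part of \eqref{eq:second} with $u$, use $H_-u=0$, and multiply by $\cot\theta_*$. With \eqref{eq:Y}, this gives
\[
a_2\cos\theta_*=\big(6(\nu-2)-8k\big)\beta\int_\D u^2\psi^2\dx+4k\beta\int_\D u^4\dx .
\]
The first coefficient equals $2(\nu-2)(\nu-5)/(\nu-1)\geq0$. Since $H_+u=2\beta u^3$, we conclude that
\begin{equation}\label{eq:a2}
a_2\cos\theta_*\geq2k\langle H_+u,u\rangle>0 .
\end{equation}

The operator $H_+$ is coercive, and $\chi:=H_+^{-1}\I u$ is nonnegative by the weak maximum principle. We have $(2\beta u^3,\chi)=\langle H_+u,\chi\rangle=1$ and $(u,\chi)=\langle H_+\chi,\chi\rangle>0$. Testing the real part of \eqref{eq:second} with $\chi$ gives
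\[
\sigma_2(u,\chi)=\tfrac12|\zeta|^2+(1-5Y^2+8k)\,\beta\int_\D u\chi\psi^2\dx+\big[a_2\cos\theta_*\,(u,\chi)-2k\big].
\]
The middle term is nonnegative, because $5Y^2\leq\frac{25}9(\nu-2)$ and $8k\geq4(\nu-2)$. The bracket is nonnegative by \eqref{eq:a2} and the Cauchy--Schwarz inequality
\[
\langle H_+u,u\rangle\langle H_+\chi,\chi\rangle\geq\langle H_+u,\chi\rangle^2=1 .
\]
Hence $\sigma_2>0$.
\end{proof}

\subsection{Attracting cycles and frozen Rayleigh shifts}

We rescale the iteration near the ground state and study the limit map, in the spirit of the analysis of singular Newton iterations in~\cite{GO83}.

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
\emph{Step 1: The model.} Assumptions (A1)--(A3) hold, because the polynomial terms in \eqref{eq:EX} are nonnegative and, in two dimensions, smooth and weakly continuous. They vanish if and only if $v_2=0$. Hence $u=(\phi,0)$ is the unique ground state up to phase, and $\lambda=\pi^2/2$. Moreover, $E''(u)u=E'(u)$, so $\J(u)=E''(u)$ and $g=0$ on $W$. For $w\in W$, direct expansion gives $\ell(v(w))=\lambda+Q(w,w)+O(\|w\|^3)$ and
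\begin{align*}
h(w,w)&=\int_\D\big[|\nabla w|^2-\lambda|w|^2+3\phi^2(\Re w_2)^2+\phi^2(\Im w_2)^2\big]\dx,\\
Q(w,w)&=\int_\D\big[|\nabla w|^2-\lambda|w|^2+6\phi^2(\Re w_2)^2+\big(2\phi^2-\tfrac{84}{25}\phi^4\big)(\Im w_2)^2\big]\dx ,
\end{align*}
where $Q$ denotes the associated symmetric bilinear form. Thus (A4)--(A6) hold, with $\cC v=\bar v$.

Modes in the first component have $\nu_j=1$. In the second component, $\psi_1=(0,\frac43\phi)$ is a mode with $\nu_1=3$, and all other modes satisfy $1\leq\nu_j<3$. We identify $(X+\ci Y)\psi_1$ with $(X,Y)$. On this line,
\begin{equation}\label{eq:hQ}
h=\operatorname{diag}(3,1),\qquad Q=\operatorname{diag}(6,-\tfrac13),\qquad 2Q-h=\operatorname{diag}(9,-\tfrac53).
\end{equation}
We use the symmetry $S(v_1,v_2):=(\bar v_1,-\bar v_2)$. It acts as $\operatorname{diag}(-1,1)$ on the lines in the second component.

\smallskip
\emph{Step 2: The rescaled step.} Put $\eta=s\xi$ and $\sigma=\lambda-\gamma s^2$, with $(\gamma,\xi)$ in a bounded set. By Lemma~\ref{lem:exp} and Taylor's formula, $s^{-1}\eta^+$ and $s^{-2}b(\theta)$ extend smoothly to $s=0$. Near any point with $s=0$ and $h(\xi,\ci\xi)\neq0$, the extension of $s^{-2}b(0)$ does not vanish. There, by \eqref{eq:step}, the equation $s^{-2}b(\theta)=0$ has a unique solution $\theta\in(0,\pi)$, which depends smoothly on $(s,\gamma,\xi)$. The rescaled step $T_{s,\gamma}(\xi):=s^{-1}\eta^+$ is thus smooth in $(s,\gamma,\xi)$, and
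\begin{equation}\label{eq:limit}
T_{0,\gamma}(\xi)=M_\theta\xi,\qquad
t:=\cot\theta=-\frac{\gamma+Q(\xi,\xi)+h(\xi,(M_{\pi/2}-I)\xi)}{h(\xi,\ci\xi)} .
\end{equation}

To check invertibility we also need the limit of $a(\theta)$. The smooth, phase-invariant functional $\ell$ has a critical point at $u$ on $\Sp$, with constrained Hessian $2Q$ on $W$. Hence \eqref{eq:res} applies to $\ell$ as well as to $E$. Since $\langle E''(v)v,\varphi\rangle=\langle\ell'(v)-E'(v),\varphi\rangle$, it follows that $s^{-2}a(\theta)/\sin\theta$ extends smoothly to $s=0$, with value
\[
\hat a=\big(\gamma+Q(\xi,\xi)\big)t+(2Q-h)\big(\xi,(t+\ci)(M_\theta\xi-\xi)\big).
\]
If $h(\xi,\ci\xi)\neq0$ and $\hat a\neq0$, then Lemma~\ref{lem:step} shows that $\J_\sigma(v)$ is invertible for all nearby $(\gamma,\xi)$ and all small $s>0$.

On $\C\psi_1$, we have $h(\xi,\ci\xi)=-2XY$. Formulas \eqref{eq:Mblock}, \eqref{eq:hQ} and \eqref{eq:limit} become
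\begin{equation}\label{eq:plane}
T_{0,\gamma}(X,Y)=-\frac{2}{3(1+t^2)}\,(3X+tY,\ 3tX-Y),\qquad
t=\frac{\gamma-3X^2-\frac23Y^2}{2XY}.
\end{equation}
Let $\xi_*:=(1,\sqrt3)$ and $\xi_\circ:=(1,3\sqrt3)$. Then $Q(\xi_*,\xi_*)=5$ and $Q(\xi_\circ,\xi_\circ)=-3$. Substitution gives
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
\xi&\gamma&t&T_{0,\gamma}(\xi)&\hat a\\ \hline
\xi_*&3&-1/\sqrt3&S\xi_*&20/\sqrt3\\
\xi_\circ&3&-\sqrt3&\xi_*&-12\sqrt3\\
\xi_*&-5&-5/\sqrt3&\xi_\circ/7&44/\sqrt3
\end{array}
\end{equation}

\smallskip
\emph{Step 3: Stability.} By the first row, $\xi_*$ is a fixed point of $ST_{0,3}$, with $\theta=2\pi/3$. The derivative there is $SM_\theta$ plus a rank-one term, which comes from the variation of $\theta$ and has range in $\C\psi_1$. The derivative is therefore block triangular with respect to $\C\psi_1$ and its $h$-orthogonal complement.

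On $\C\psi_1$ we differentiate \eqref{eq:plane}. At $\xi_*$, the gradient of $t$ is $(-2/\sqrt3,-1/3)$, and the partial derivative of $ST_{0,3}$ with respect to $t$ is $(\sqrt3,0)$. Hence the first diagonal block is
\[
\frac12\begin{pmatrix}3&-1/\sqrt3\\ \sqrt3&1\end{pmatrix}
+\begin{pmatrix}\sqrt3\\0\end{pmatrix}\begin{pmatrix}-\frac2{\sqrt3}&-\frac13\end{pmatrix}
=\frac12\begin{pmatrix}-1&-\sqrt3\\ \sqrt3&1\end{pmatrix}.
\]
Its eigenvalues are $\pm\ci/\sqrt2$. On any other line, $SM_\theta$ has trace $\operatorname{tr}_j=\frac34(\nu_j^2-1)/\nu_j$ and determinant $\det_j=\frac34(\nu_j-1)^2/\nu_j$. For $1\leq\nu_j<3$,
\[
0\leq{\det}_j<1,\qquad|{\operatorname{tr}_j}|-{\det}_j=\tfrac32(1-\nu_j^{-1})<1 .
\]
Both eigenvalues thus lie in the open unit disc. These blocks tend to zero as $j\to\infty$, so the full derivative has spectral radius less than $1$.

Choose an equivalent norm on $W$ in which this derivative has norm less than $1$, and let $\mathcal B$ be a small closed ball around $\xi_*$ in that norm. For all $(s,\gamma)$ near $(0,3)$, the map $ST_{s,\gamma}$ is a contraction of $\mathcal B$ into itself. Denote its fixed point by $\xi_{s,\gamma}$. We take $\mathcal B$ so small that $\mathcal B\cap S\mathcal B=\emptyset$, that all its elements have a nonzero second component, and that the invertibility criterion of Step~2 applies throughout.

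\smallskip
\emph{Step 4: Fixed shifts.} Let $s>0$, let $(s,\gamma)$ be near $(0,3)$, and let $\xi\in\mathcal B$. By \eqref{eq:equiv}, the iteration with shift $\lambda-\gamma s^2$ and $u^0=v(s\xi)$ is well defined, and
\[
u^n=S^n\,v\big(s\,(ST_{s,\gamma})^n\xi\big)\qquad\text{up to phase}.
\]
It thus tends to the two-cycle through $v_\infty:=v(s\xi_{s,\gamma})$. The map $S$ preserves the energy and both densities. Hence the energies converge, and the densities converge in $L^2$, to those of $v_\infty$. Since the second component of $v_\infty$ is nonzero, neither limit is that of the ground state. Taking $\gamma=3$, $s=\sqrt{(\lambda-\sigma)/3}$ and an open ball $B\subset3^{-1/2}\mathcal B$ proves (i).

\smallskip
\emph{Step 5: Frozen Rayleigh shifts.} The shift $\ell(v(s\xi))$ corresponds to $\gamma=s^{-2}\big(\lambda-\ell(v(s\xi))\big)$. This expression extends smoothly to $s=0$, with value $-Q(\xi,\xi)$. The limit of a step with this shift is therefore the positively homogeneous map $\xi\mapsto T_{0,-Q(\xi,\xi)}(\xi)$. By the last two rows of \eqref{eq:table}, it sends $\xi_\circ\mapsto\xi_*\mapsto\xi_\circ/7$. The invertibility criterion holds on both rays, by homogeneity.

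Start from $\xi^{(m)}:=7^{(m-1)/2}\xi_\circ$ if $m$ is odd, and from $\xi^{(m)}:=7^{m/2}\xi_*$ if $m$ is even. After $m-1$ limit steps we reach $\xi_\circ$. The next step uses $\gamma=3$, which is then frozen, and ends at $\xi_*$. These finitely many steps depend continuously on $(s,\xi)$. Hence there are a ball $B_m$ around $\xi^{(m)}$ and a number $s_m>0$ such that the following holds for $\xi\in B_m$ and $0<s<s_m$. The first $m$ steps are well defined, the rescaled coordinate of $u^m$ lies in $\mathcal B$, and the frozen value of $\gamma$ is close to $3$. Step~4 applies from then on, which proves (ii).
\end{proof}

Overall, the convergence factor in~\cite{HH26} improves in proportion to $|\lambda-\sigma|$, and in the worst case the convergence radius shrinks in the same proportion. The loss is caused by the phase jump alone. By \eqref{eq:expw}, the step $v\mapsto v+w_0$, followed by normalization, contracts in a fixed neighbourhood for all shifts near $\lambda$. It is a shifted form of the Newton step on the quotient used in~\cite{APS24}.

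Two questions remain open. In the setting of Theorem~\ref{thm:GP}, we only locate $R(\sigma)$ between the orders $\lambda-\sigma$ and $(\lambda-\sigma)^{1/2}$. We also do not know whether attracting cycles can approach a ground state of the quartic energies \eqref{eq:SO} or \eqref{eq:GP}. Finally, we make no assertion about cycles for the particular parameters used in the experiments of~\cite{HH26}.

\end{document}
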